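# How Far Can AdaGrad's Bound Be Improved? Nearly Matching Regret Bounds for the Hinge Loss on Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of AdaGrad adapts to the observed features, and for linear losses on a hypercube it is tight up to a constant. Its motivating problem, however, is classification with the hinge loss. We determine, up to logarithms, the optimal hinge-loss regret on every finite set of feature vectors that an adversary may order and label. The comparators range over a product of Euclidean balls, such as the hypercube or a single ball. Our lower bound holds even for learners that see all the features in advance. One improper algorithm, which sees them online, matches it up to factors and additive terms that are polylogarithmic in the dimension, the horizon and the largest feature norm. For sparse features with random signs on the hypercube, the optimal bound is AdaGrad's with each example charged to one of its features rather than to all of them. In dimension $d$, diagonal AdaGrad can miss the optimum by a factor of order $d$ however it is tuned, and every proper learner can miss it by a factor of order $\sqrt d$.

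**Keywords:** adaptivity, online learning, hinge loss, lower bounds, instance optimality

## 1. Introduction

Adaptive subgradient methods owe much of their appeal to a guarantee that depends on the data. On a hypercube, the regret of AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) is bounded by a sum with one term per feature, and rare features contribute little to it. Duchi et al. illustrate the benefit with the hinge loss on sparse, heavy-tailed features.

Could another data-dependent bound be much better? For linear losses, random signs show that it could not. The hinge loss is different. An example has only one label to get wrong, yet the bound charges it once for each of its features. We answer the question for the hinge loss separately for every data set.

### 1.1 The Complexity of a Data Set

We first fix notation. The coordinates of $\mathbb R^d$ are split into $k$ blocks. We write $x_{[b]}$ for the $b$th block of $x$ and $\operatorname{tr}_b$ for the trace of the $b$th diagonal block of a matrix. The comparator set is
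$$\mathcal X=\{x:\|x_{[b]}\|_2\le1\text{ for }b=1,\dots,k\}.$$
Thus $k=d$ gives the hypercube and $k=1$ the Euclidean ball. The two extremes and the general case correspond to the diagonal, full and block-diagonal methods of Duchi et al. Other radii are handled by rescaling the features.

On round $t$ the learner receives $z_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R$, and observes $y_t\in\{-1,1\}$. With $f_t(x)=[1-y_t\langle z_t,x\rangle]_+$, its regret is
$$R(T)=\sum_{t=1}^T[1-y_t\hat y_t]_+-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
A learner is *proper* if $\hat y_t=\langle z_t,x_t\rangle$ for a vector $x_t$ chosen before $z_t$ is seen, as in AdaGrad. We write $\operatorname{clip}(u)$ for the truncation of $u$ to $[-1,1]$.

A *data set* is the multiset $Z=\{z_1,\dots,z_T\}$. Let $\mathcal V(Z)$ be the minimax expected regret when the adversary orders $Z$, shows the whole ordered sequence to a possibly randomized learner, and then chooses the labels. Every regret guarantee that depends only on $Z$ is at least $\mathcal V(Z)$. One such guarantee on the hypercube is AdaGrad's $R(T)\le2\sqrt2\,\gamma(Z)$ (Duchi et al., 2011, Corollary 1), where
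$$\gamma(Z)=\sum_{b=1}^k\Big(\sum_{t=1}^T\|z_{t,[b]}\|_2^2\Big)^{1/2}.$$

For $S\subseteq\{1,\dots,T\}$, call vectors $(v_t)_{t\in S}$ *admissible* if
$$\sum_{t\in S}\|v_{t,[b]}\|_2^2\le1\ \text{ for every block }b,\qquad\sum_{t\in S}\langle z_r,v_t\rangle^2\le1\ \text{ for every }r\in S.\tag{1}$$
Our central quantity is
$$\Lambda(Z)=\max_S\ \max_{v\text{ admissible}}\ \sum_{t\in S}\langle z_t,v_t\rangle .$$
Without the second family of constraints the maximum would be $\gamma(Z)$. Lagrangian duality, which applies because $v=0$ is strictly feasible, gives the equivalent form
$$\Lambda(Z)=\max_S\ \inf_{s\succ0,\,u\succeq0}\ \frac12\Big\{\sum_bs_b+\sum_{r\in S}u_r+\sum_{t\in S}\langle z_t,H^{-1}z_t\rangle\Big\},\qquad H=\operatorname{diag}(s)+\sum_{r\in S}u_rz_rz_r^\top ,$$
where $\operatorname{diag}(s)$ is $s_bI$ on block $b$. Setting $u=0$ recovers AdaGrad's search for the best proximal matrix in hindsight. In $\Lambda$, that matrix may also include the examples themselves, at unit price.

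### 1.2 Outline of Results

Throughout, let $B=\max\{1,\max_t\|z_t\|_2\}$ and $L=\log_2(8dTB)$. Theorems 3 and 6 combine to give the main result.

**Corollary 1** *For every data set $Z$,*
$$\frac{\Lambda(Z)}{\sqrt{8\ln(24(k+T))}}\ \le\ \mathcal V(Z)\ \le\ 32L^3\,(1+\Lambda(Z)).$$
*A single improper algorithm attains the upper bound without knowing $Z$, $T$ or $B$.*

Hence, if any learner guarantees expected regret $\mathcal B(Z)$ for all orders and labels, this algorithm has regret $O(L^{7/2}(1+\mathcal B(Z)))$. It relies on convex minimization and log-concave sampling, and is far more expensive than AdaGrad.

Section 4 evaluates $\Lambda$ on the hypercube for every sparsity pattern with random signs. Up to logarithms, it is the largest value of $\sum_i\sqrt{m_i}$ over the ways of assigning each example to one of its non-zero features, where $m_i$ counts the examples assigned to feature $i$.

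Section 5 shows that a better proximal function cannot close the gap. For features in $[-1,1]^d$ and the hypercube, diagonal AdaGrad can have regret $d\Lambda/4$ even with tuned parameters and clipped predictions. Every proper learner can be forced to have expected regret $\sqrt d\,\Lambda/4$. That section also shows that some power of $L$ is necessary.

### 1.3 Improvements and Motivating Example

Consider the sparse model in Section 1.3 of Duchi et al. on the hypercube. We take the entries $z_{t,i}$ to be independent, equal to $\pm1$ with probability $p_i/2$ each and to zero otherwise. AdaGrad's bound is of order $\sum_i\sqrt{p_iT}$. For $T\ge\max\{d,\max_i1/p_i\}$, Corollary 10 shows that $\mathbb E\,\mathcal V(Z)$ is, up to logarithms,
$$Q=\max\Big\{\sum_i\sqrt{q_iT}\ :\ 0\le q_i\le p_i,\ \sum_iq_i\le1\Big\}.\tag{2}$$
The maximizer is $q_i=\min\{p_i,\theta\}$, where $\theta\in(0,1]$ is the largest value for which these numbers sum to at most one. All features more frequent than $\theta$ therefore cost the same. When $\sum_ip_i=O(1)$, as in the example of Duchi et al., AdaGrad's bound is optimal up to logarithms.

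Longer examples behave differently. Fix $\alpha>2$ and let $p_i=\min\{1,(s/i)^\alpha\}$ with $s\ge1$, so that an example has about $s$ features. Put $i_0=s^{\alpha/(\alpha-1)}$ and suppose $d\ge i_0$. In (2), the choice $q_i=1/i_0$ for $i\le i_0$ is feasible. The indices $i\le i_0$ contribute at most $\sqrt{i_0T}$, and the others contribute $O(\sqrt{i_0T})$. Thus
$$Q=\Theta\big(s^{\alpha/(2\alpha-2)}\sqrt T\big),\qquad\text{whereas}\qquad\sum_i\sqrt{p_iT}=\Theta(s\sqrt T).$$
For large $d$, this improves polynomially on both AdaGrad's bound and the dimension-based rate $\sqrt{dT}$.

### 1.4 Related Work

Duchi et al. (2013) proved that AdaGrad's rate under given feature frequencies is minimax over general convex losses. Levy and Duchi (2019) extended the optimality of diagonal methods to a wide class of domains, and Gupta et al. (2026) study block geometries for sparse losses. Lower bounds over general convex losses do not determine the regret for one fixed loss.

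Closest to our goal is the work of Foster et al. (2017). They observe that, for a class with values in $[-1,1]$, no data-dependent hinge-loss bound can beat the empirical Rademacher complexity. For many norm balls they nearly attain the Rademacher complexity of the linear class, which for our domains is of order $\gamma$. This settles the question when all margins are at most one, and there $\Lambda=\gamma$. When margins can be large, their lower bound no longer applies, and $\gamma$ can be far too big.

A second line of work gives bounds in terms of dimension. Luo et al. (2016) obtain the rate $\sqrt{dT}$, up to logarithms, against comparators with bounded predictions. Qian et al. (2024) handle arbitrary margins by exponential weights with clipping, both with and without advance knowledge of the features. Montasser et al. (2025) give related margin bounds. For bounded classes and known features, the minimax regret is a Rademacher average (Cesa-Bianchi et al., 1997). To our knowledge, no earlier online algorithm is nearly optimal for the hinge loss on every data set once margins may exceed one.

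Our proofs borrow several ideas. The rounding in Section 2 follows Nemirovski et al. (1999). Passing examples through levels comes from Auer (2002), and the weights that the levels assign resemble online leverage scores and Lewis weights (Cohen et al., 2016; Woodruff and Yasuda, 2023). Our potential is a penalized Wills functional (Vitale, 1996), whose role in sequential prediction was developed by Mourtada (2023). The log-determinant objective resembles evidence maximization (Tipping, 2001), and its monotonicity follows by the lattice argument of Topkis (1978). Proposition 12 adapts a device of Hazan et al. (2014), and Proposition 13 is the threshold example of Littlestone (1988).

## 2. A Lower Bound for Every Data Set

We begin by comparing $\Lambda$ with more familiar quantities.

**Proposition 2** *Let $\varrho=\max\{1,\max_t\sum_b\|z_{t,[b]}\|_2\}$. Then $\gamma/\varrho\le\Lambda\le\gamma$. Moreover, if $U_1,U_2,\dots$ partition the non-zero examples and the examples in $U_j$ span a space of dimension $d_j$, then $\Lambda\le\sum_j\sqrt{d_j|U_j|}$.*

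**Proof** The bound $\Lambda\le\gamma$ is the Cauchy–Schwarz inequality in each block. Let $\gamma_b$ be the $b$th term of $\gamma$, and set $v_{t,[b]}=z_{t,[b]}/(\varrho\gamma_b)$ for all $t$, with $0/0=0$. By the triangle inequality,
$$\Big(\sum_t\langle z_r,v_t\rangle^2\Big)^{1/2}\le\sum_b\|z_{r,[b]}\|_2/\varrho\le1.$$
So $v$ is admissible, and its value is $\gamma/\varrho$.

For the last claim, take any admissible $v$. The matrix $(\langle z_r,v_t\rangle)_{r,t\in S\cap U_j}$ has rank at most $d_j$ and squared Frobenius norm at most $|U_j|$. Its trace is therefore at most $\sqrt{d_j|U_j|}$. ■

The adversary will turn admissible vectors into a comparator that correlates with random labels. The constraints (1) keep that comparator in $\mathcal X$ and in the region where the hinge loss is linear. We use the following inequality (Pinelis, 1994, Theorem 3.5). If $y_t$ are independent uniform signs and $a_t$ are Euclidean vectors with $\sum_t\|a_t\|_2^2\le1$, then $\mathbb P(\|\sum_ty_ta_t\|_2>\beta)\le2e^{-\beta^2/2}$.

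**Theorem 3** *Every data set $Z$ has an ordering and a distribution over labels under which every learner, even one that knows both, satisfies*
$$\mathbb E\,R(T)\ge\frac{\Lambda(Z)}{\sqrt{8\ln(24(k+T))}}.$$

**Proof** Let $S$ and $v$ attain $\Lambda$. Let $V$ have columns $v_t$, and let $K=(\langle z_r,v_t\rangle)_{r,t\in S}$. Admissibility depends only on $VV^\top$, so we may multiply $V$ on the right by an orthogonal matrix. By the polar decomposition, this can turn $K$ into $(KK^\top)^{1/2}$, whose trace is no smaller. We may thus assume $K\succeq0$ and $\operatorname{tr}K=\Lambda$.

Present $S$ first, with independent uniform labels. Put $\xi=\sum_{t\in S}y_tv_t$ and $\beta=\sqrt{2\ln(24(k+T))}$. Let $\mathcal E$ be the event that $\|\xi_{[b]}\|_2\le\beta$ for all $b$ and $|\langle z_r,\xi\rangle|\le\beta$ for all $r\in S$. By (1) and a union bound, $\mathbb P(\mathcal E^c)\le1/12$. Define $x^*=\xi/\beta$ on $\mathcal E$ and $x^*=0$ otherwise. Then $x^*\in\mathcal X$, and $f_t(x^*)=1-y_t\langle z_t,x^*\rangle$ for all $t\in S$.

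The variable $Y=\sum_{t\in S}y_t\langle z_t,\xi\rangle=y^\top Ky$ has mean $\Lambda$, and
$$\mathbb EY^2\le(\operatorname{tr}K)^2+2\|K\|_F^2\le3\Lambda^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E[Y1_{\mathcal E}]\ge\Lambda-\Lambda\sqrt{3/12}=\Lambda/2$. On $S$, the comparator therefore has expected loss at most $|S|-\Lambda/(2\beta)$. The learner has expected loss at least $|S|$, since $[1-y\hat y]_+\ge1-y\hat y$.

Now present the remaining examples, with $x^*$ already determined. If $|\langle z_t,x^*\rangle|>1$, use the sign of $\langle z_t,x^*\rangle$ as the label, so that $f_t(x^*)=0$. Otherwise use a fresh uniform label, so that the comparator has expected loss one and the learner at least one. In neither case does the expected regret against $x^*$ decrease. ■

## 3. An Algorithm That Attains the Lower Bound

The algorithm uses one learning rate per example. It keeps a hierarchy of levels with rates $1/2,1/4,\dots$ and offers each example first to the slowest active level. A level accepts the example if its matrix already covers it well. Otherwise the level enlarges its matrix and passes the example on. We show that a level can reject many examples only if $\Lambda$ is large.

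To motivate the choice of matrices, let $\mathcal A$ be the set of matrices $A$ equal to $a_bI$ on block $b$, with every $a_b>0$, and write $|A|=\sum_ba_b$. Note that $\langle x,Ax\rangle\le|A|$ on $\mathcal X$. AdaGrad's matrix minimizes $|A|+\operatorname{tr}(A^{-1}P)$, where $P$ is the outer product matrix of the gradients. We replace the trace by a log-determinant. For $P\succ0$, define
$$\phi(A,P)=|A|+\ln\det(I+A^{-1}P),\qquad\rho(P)=\inf_{A\in\mathcal A}\phi(A,P).$$
The next two lemmas are proved in Appendix A.

**Lemma 4** *The function $\rho$ is concave and non-decreasing. The infimum is attained at a unique matrix $A(P)$, and $P\preceq P'$ implies $A(P)\preceq A(P')$. With $A=A(P)$ and $M=A+P$,*
$$\operatorname{tr}_b(A^{-1}-M^{-1})=1\ \text{ for every }b,\qquad|A|=\operatorname{tr}(PM^{-1}).\tag{3}$$

A level predicts by averaging perturbed leaders. Given $P\succeq0$, $A\in\mathcal A$ and a convex function $F\ge0$ on $\mathbb R^d$, draw $G\sim N(0,P)$ and let $x_G$ maximize
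$$h_G(x)=\langle G,x\rangle-\tfrac12\langle x,(A+P)x\rangle-F(x)$$
over $\mathcal X$. Define the potential and the prediction for an example $z$ by
$$W(P,A,F)=\mathbb E\,e^{h_G(x_G)},\qquad\hat y=\frac{\mathbb E\big[\operatorname{clip}(\langle z,x_G\rangle)\,e^{h_G(x_G)}\big]}{W(P,A,F)}.\tag{4}$$

**Lemma 5** *Let $\sigma^2=\langle z,(A+P)^{-1}z\rangle$.*

*(a) $W$ is non-increasing in $A$, and $\ln W(P,A,F)\ge-|A|/2-F(x^*)$ for all $x^*\in\mathcal X$.*

*(b) For $w\ge0$, $W(P+wzz^\top,A,F)\le\sqrt{1+w\sigma^2}\;W(P,A,F)$. Also $W(P,A,0)\le\sqrt{\det(I+A^{-1}P)}$.*

*(c) If $\sigma\le1$, $\tau>0$, $y\in\{-1,1\}$ and $f(x)=[1-y\langle z,x\rangle]_+$, then*
$$\ln W(P,A,F+f/\tau)\le\ln W(P,A,F)-\frac{1-y\hat y}{\tau}+\frac1{\tau^2}.$$

---

Level $j\ge1$ has $\tau_j=2^j$ and $\lambda_j=\tau_j^{-2}$. It starts from $P_j=(2d\tau_j)^{-2}I$ and $F_j=0$.

On round $t=1,2,\dots$, receive $z_t$ and proceed as follows.

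1. For $j=\lceil\log_2(t+1)\rceil$ down to $1$, *offer* $z_t$ to level $j$:
   - Let $w$ be the largest of $\lambda_j,\lambda_j/2,\lambda_j/4,\dots$ with $\rho(P_j+wz_tz_t^\top)-\rho(P_j)\le\lambda_j$.
   - Update $P_j\leftarrow P_j+wz_tz_t^\top$.
   - If $w=\lambda_j$, the level *accepts* and the loop ends. Otherwise it *rejects*.
2. If level $j$ accepted, predict by (4) with $(P_j,A(P_j),F_j)$, observe $y_t$, and update $F_j\leftarrow F_j+f_t/\tau_j$.
3. If all levels rejected, predict $0$.

**Figure 1:** Algorithm 1, with one learning rate per example

---

**Theorem 6** *On every sequence of examples and labels, Algorithm 1 satisfies $R(T)\le32L^3(1+\Lambda(Z))$.*

We first analyze a single level and drop the index $j$. Its initial matrix is $P_0=\epsilon I$ with $\epsilon=(2d\tau)^{-2}\le1/16$. Taking $A=\sqrt\epsilon I$ shows that
$$\rho(P_0)\le2d\sqrt\epsilon=1/\tau.\tag{5}$$
Suppose an offer changes $P$ to $P^+=P+wzz^\top$. Let $A^+=A(P^+)$ and $\sigma^2=\langle z,(A^++P)^{-1}z\rangle$. The Sherman–Morrison formula and the matrix determinant lemma give
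$$w\langle z,(A^++P^+)^{-1}z\rangle=\frac{w\sigma^2}{1+w\sigma^2}\le\ln(1+w\sigma^2)=\phi(A^+,P^+)-\phi(A^+,P)\le\rho(P^+)-\rho(P)\le\lambda.\tag{6}$$

**Lemma 7** *If a level receives $n$ offers, then its regret on the accepted rounds against any $x^*\in\mathcal X$ is at most $1+2n/\tau$.*

**Proof** Initially $\ln W\le\rho(P_0)/2$ by Lemma 5(b). At each offer, first replace $A$ by $A^+$. By Lemmas 4 and 5(a), this does not increase $W$. Then replace $P$ by $P^+$, which increases $\ln W$ by at most $\lambda/2$, by Lemma 5(b) and (6).

If the example is accepted, then $w=\lambda$, and (6) shows that Lemma 5(c) applies to the new state. Since $|\hat y_t|\le1$, the learner's loss is $1-y_t\hat y_t$. Summing over the offers and using Lemma 5(a) in the final state,
$$-\frac{|A|}2-\frac1\tau\sum_{t\text{ accepted}}f_t(x^*)\ \le\ \frac{\rho(P_0)}2+\frac{3n\lambda}2-\frac1\tau\sum_{t\text{ accepted}}(1-y_t\hat y_t).$$
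Finally, $|A|\le\rho(P)\le\rho(P_0)+n\lambda$. Multiply by $\tau$ and use (5). ■

The next lemma links the algorithm to the lower bound. The final matrices of a level supply the admissible vectors that the adversary of Theorem 3 needs.

**Lemma 8** *The number $N$ of examples that a level rejects satisfies $N/\tau\le4L(1+2L\Lambda)$.*

**Proof** Every level in use has $\tau\le2T$. For a given offer, the gain $\Delta(w)=\rho(P+wzz^\top)-\rho(P)$ is non-negative and concave, with $\Delta(0)=0$. Keeping $A(P)$ fixed shows that $\Delta(w)\le wB^2/\epsilon$, so the weight in the algorithm is well defined.

At a rejection we have $\Delta(2w)>\lambda$. This has two consequences. First, $\Delta(w)>\lambda/2$ by concavity. Second, $\lambda/w<2B^2/\epsilon\le32d^2T^2B^2$, so the level uses at most $2L$ distinct weights.

From now on, let $P=P_0+\sum_tw_tz_tz_t^\top$ be the final matrix, and put $A=A(P)$, $M=A+P$ and $D=\operatorname{tr}(PM^{-1})$. The first consequence gives
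$$N\le2\tau^2\rho(P).\tag{7}$$

We next bound $\rho(P)$ by $D$. By (3), the entries of $A(P_0)$ satisfy $a_b(a_b+\epsilon)\ge\epsilon$, and hence $a_b\ge\epsilon$. By Lemma 4, $A\succeq\epsilon I$. The eigenvalues $\mu_i\ge1$ of $A^{-1}M$ are therefore at most $2+\lambda TB^2/\epsilon\le6d^2TB^2$. We have $|A|=D=\sum_i(1-1/\mu_i)$. Moreover, $\ln\mu\le(1-1/\mu)(1+\ln\mu)$, which is a rearrangement of $\ln\mu\le\mu-1$. Thus
$$\rho(P)=D+\sum_i\ln\mu_i\le\big(2+\ln(6d^2TB^2)\big)D\le2LD.\tag{8}$$

It remains to bound $D$ by $\Lambda$. Fix a weight $w$, let $S$ consist of the offered examples with $w_t=w$, and set $v_t=\tau wM^{-1}z_t$. Then
$$\sum_{t\in S}v_tv_t^\top\preceq\frac w\lambda\,M^{-1}PM^{-1}.$$
The matrix $M^{-1}PM^{-1}=M^{-1}-M^{-1}AM^{-1}$ has two upper bounds:
$$M^{-1}PM^{-1}\preceq A^{-1}-M^{-1},\qquad M^{-1}PM^{-1}\preceq M^{-1}.$$
The first holds because the difference of its sides is $(A^{-1}-M^{-1})A(A^{-1}-M^{-1})$. Together with (3) and $w\le\lambda$, it gives the block constraints in (1). The second gives, for each $r\in S$,
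$$\sum_{t\in S}\langle z_r,v_t\rangle^2\le\frac w\lambda\langle z_r,M^{-1}z_r\rangle\le1,$$
where we used (6) and the fact that $A(P)+P$ only grows over time. Hence $v$ is admissible, and $\sum_{t\in S}w\langle z_t,M^{-1}z_t\rangle\le\Lambda/\tau$.

The initial matrix contributes little. By monotonicity, (3) and (5), we have $\operatorname{tr}(P_0M^{-1})\le|A(P_0)|\le1/\tau$. Summing over the at most $2L$ weights gives $D\le(1+2L\Lambda)/\tau$. Combining this with (7) and (8) proves the lemma. ■

**Proof of Theorem 6** There are $J=\lceil\log_2(T+1)\rceil\le L$ levels in use. Let $N_j$ count the rejections of level $j$, with $N_{J+1}=0$. Level $j$ receives $N_{j+1}$ offers from the level above, and at most $2^{j-1}$ examples start there. By Lemma 7, its regret is at most $2+4N_{j+1}/2^{j+1}$. The rounds on which the algorithm predicts $0$ add at most $N_1$. Lemma 8 now gives
$$R(T)\le2J+4\sum_{j=1}^J\frac{N_j}{2^j}\le2J+16JL(1+2L\Lambda)\le32L^3(1+\Lambda).\qquad■$$

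The algorithm is deterministic, so it may discard every round of zero loss and restore its previous state. Theorem 6 then holds with $Z$ replaced by the examples on which it suffers a loss. This parallels the dependence of AdaGrad's bound on its own subgradients.

We close this section with the computations involved. Each evaluation of $\rho$ is a convex minimization in $k$ variables, and a round needs $O(L^2)$ of them. In the variable $c=P^{-1}G$, the reweighted distribution in (4) has density proportional to
$$\exp\Big(-\min_{x\in\mathcal X}\big\{\tfrac12\langle x-c,P(x-c)\rangle+\tfrac12\langle x,Ax\rangle+F(x)\big\}\Big).$$
This density is log-concave, so standard samplers apply (Lovász and Vempala, 2007). The loss is linear in $\hat y\in[-1,1]$, so one sample per round preserves Theorem 6 in expectation. We treat these operations as exact and do not analyze their numerical precision.

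## 4. Sparse Data

In this section $\mathcal X$ is the hypercube, and $E_t$ denotes the support of $z_t$. An *assignment* sends each example with non-empty support to one feature in $E_t$. The *load* $m_i$ is the number of examples sent to feature $i$. Let $\Gamma$ be the largest value of $\sum_i\sqrt{m_i}$ over all assignments. For features in $\{-1,0,1\}$, the quantity $\gamma$ is the same sum with every example sent to all of its features.

**Theorem 9** *Every data set satisfies $\Lambda\le6\Gamma$. If the supports are fixed and the non-zero entries are independent uniform signs, then*
$$\mathbb E\Lambda\ge\frac{\Gamma}{120\log_2(2d)\log_2(2T)}.$$

**Proof** We prove the upper bound here and the lower bound in Appendix B. Assign the examples one at a time, each to a least loaded feature in its support. Let $\ell_t$ be the load of that feature just after example $t$ is assigned. Put $U_j=\{t:2^j\le\ell_t<2^{j+1}\}$, and let $\nu_j$ count the features whose final load is at least $2^j$. Then $|U_j|\le2^j\nu_j$.

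If $t\in U_j$ with $j\ge1$, every feature in $E_t$ has load at least $2^j-1\ge2^{j-1}$. The examples in $U_j$ therefore span at most $\nu_{j-1}$ dimensions. Proposition 2 gives
$$\Lambda\le\nu_0+\sum_{j\ge1}2^{j/2}\nu_{j-1}\le\big(1+\sqrt2(2+\sqrt2)\big)\sum_i\sqrt{m_i}\le6\Gamma,$$
where we used $\sum_{j:\,1\le2^j\le m}2^{j/2}\le(2+\sqrt2)\sqrt m$. ■

The upper bound does not depend on the magnitudes of the entries. The next corollary, also proved in Appendix B, covers the motivating example.

**Corollary 10** *In the model of Section 1.3, suppose $T\ge\max\{d,\max_i1/p_i\}$, and define $Q$ by (2). Then*
$$\frac{Q}{600\log_2(2d)\log_2(2T)}\le\mathbb E\Lambda\le6Q.$$

## 5. Limits of Proximal Methods

We keep $\mathcal X=[-1,1]^d$. For features in $[-1,1]^d$, Proposition 2 bounds the regret of AdaGrad by $2\sqrt2\,d\Lambda$. Our first example shows that the factor $d$ is a property of the algorithm and not only of its analysis.

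With $x_1=0$, $g_t\in\partial f_t(x_t)$ and $H_t=\delta I+\operatorname{diag}(\sum_{r\le t}g_rg_r^\top)^{1/2}$, the mirror descent and dual averaging updates of Duchi et al. are
$$x_{t+1}=\operatorname{clip}\big(x_t-\eta H_t^{-1}g_t\big)\qquad\text{and}\qquad x_{t+1}=\operatorname{clip}\Big(-\eta H_t^{-1}\sum_{r\le t}g_r\Big),$$
with clipping applied to each coordinate.

**Proposition 11** *Let $d$ and $n\ge d^2$ be even, and let $T=2n$. There is a data set in $[-1,1]^d$ with $\Lambda\le\sqrt{2T}$ such that, for either update and all $\eta>0$ and $\delta\ge0$, some labels force $R(T)\ge d\sqrt{T/8}$. This remains true if the predictions are clipped to $[-1,1]$.*

**Proof** Let $\mathbb 1$ be the all-ones vector. Let $\zeta$ have entries $1/d$ in its first half and $-1/d$ in its second half. The data set consists of $n$ copies of $\mathbb 1$ followed by $n$ copies of $\zeta$. It has rank two, so $\Lambda\le\sqrt{2T}$. Clipping never increases the loss, so we bound the clipped loss. Put $\kappa=\eta/(\delta+\sqrt n)$.

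In the first $n$ rounds, take $y_t=-1$ if $\langle\mathbb 1,x_t\rangle>0$ and $y_t=1$ otherwise. Then $g_t=-y_t\mathbb 1$ and $x_t=\theta_t\mathbb 1$ for scalars $\theta_t$, and the clipped loss is $1+\min\{1,d|\theta_t|\}$. For odd $t$ we have $|\theta_t|+|\theta_{t+1}|\ge\min\{1,\kappa\}$. For mirror descent, this holds because each step has length at least $\kappa$ before projection. For dual averaging, the labels alternate, and $\theta_{t+1}=\operatorname{clip}(\eta/(\delta+\sqrt t))$. The total loss in these rounds is thus at least $n+\frac n2\min\{1,d\kappa\}$.

In the last $n$ rounds, take $y_t=1$. Mirror descent starts with $\langle\zeta,x_{n+1}\rangle=0$ and moves each coordinate by at most $\kappa/d$ per round. For dual averaging, the first $n$ gradients sum to zero. In both cases $\langle\zeta,x_{n+1+j}\rangle\le j\kappa/d$, so the loss in these rounds is at least
$$\sum_{j=0}^{n-1}[1-j\kappa/d]_+\ge\tfrac12\min\{n,d/\kappa\}.$$
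The comparator $d\zeta\in\mathcal X$ has total loss $n$. Therefore
$$R(T)\ge\tfrac12\big(n\min\{1,d\kappa\}+\min\{n,d/\kappa\}\big)\ge\tfrac12\min\{n,2d\sqrt n\}\ge\tfrac12d\sqrt n.\qquad■$$

The second example applies to full matrices, to non-Euclidean proximal functions, and to any other way of choosing $x_t$.

**Proposition 12** *For $T\ge d$, there is a distribution over labeled sequences in $[-1,1]^d$, all with $\Lambda\le\sqrt T$, under which every proper learner has $\mathbb E\,R(T)\ge\sqrt{dT}/4$.*

**Proof** Independently on each round, let $(z_t,y_t)=(\mathbb 1,-1)$ with probability $1/(d+1)$, and $(z_t,y_t)=(\mathbb 1/d,1)$ otherwise. The data have rank one. Since $\mathbb E[y_tz_t]=0$, a proper learner has expected loss at least $T$.

The comparators $0$ and $\mathbb 1$ have losses $T$ and $T-Y$, where $Y=\sum_ty_t\langle z_t,\mathbb 1\rangle$. Each summand has mean zero, variance $d$ and fourth moment at most $d^3$. Hence $\mathbb EY^4\le3d^2T^2+d^3T\le4d^2T^2$. By Hölder's inequality,
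$$\mathbb E\,R(T)\ge\mathbb E[Y]_+=\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt{dT}}4.\qquad■$$

Finally, the factor $L^3$ in Theorem 6 cannot be replaced by $o(\sqrt L)$, for any algorithm that sees the features online.

**Proposition 13** *For $d=2$ and every $T$, there is a distribution over labeled sequences, all with $L=O(T)$ and $\Lambda\le\sqrt{2T}$, under which every online learner has $\mathbb E\,R(T)\ge T$.*

**Proof** Use independent uniform labels. Let $c_t=\sum_{r<t}4^{-r}y_r$ and $z_t=2\cdot4^t(1,-c_t)$. Each $z_t$ depends only on earlier labels, so the learner's expected loss is at least $T$. The comparator $(c_{T+1},1)\in\mathcal X$ has margin at least $2(1-1/3)>1$ on every round, and so has zero loss. ■

## 6. Conclusions

For the hinge loss over products of Euclidean balls, $\Lambda$ is the limit of order-independent, feature-dependent regret bounds, up to logarithms. AdaGrad's bound on the hypercube reaches this limit when examples have bounded $\ell_1$-norm. In general it can exceed the limit by a factor of order $d$, and no proper learner can remove the whole gap.

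Several questions remain open. We have not determined the right power of $L$. We do not have a comparable characterization for proper learners, or for each fixed order of the examples. It would also be valuable to approach $\Lambda$ at a cost per round close to that of diagonal AdaGrad.

## Appendix A. Proofs of Lemmas 4 and 5

**Proof of Lemma 4** For fixed $A$, the function $\phi(A,P)=|A|-\ln\det A+\ln\det(A+P)$ is concave and non-decreasing in $P$. The infimum $\rho$ inherits both properties.

Since $\phi(A,P)\ge|A|+\ln(1+\operatorname{tr}(A^{-1}P))$, the objective diverges when any $a_b$ tends to zero or infinity. A minimizer therefore exists. The second derivative of $\phi$ in a diagonal direction $C\ne0$ is
$$\operatorname{tr}\big((A^{-1}-M^{-1})\,C\,(A^{-1}+M^{-1})\,C\big)>0,$$
so the minimizer is unique. Setting $\partial\phi/\partial a_b=0$ gives the first identity in (3). Multiplying it by $a_b$ and summing over $b$ gives $|A|=\operatorname{tr}(I-AM^{-1})=\operatorname{tr}(PM^{-1})$.

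For monotonicity, let $A=A(P)$ and $A'=A(P')$. Let $\underline A$ be their entrywise minimum, and put $C=A-\underline A\succeq0$. The matrices $A'$ and $\underline A$ agree on every block where $C\ne0$. Adding $C$ to either of them thus changes the separable function $|\cdot|-\ln\det(\cdot)$ by the same amount. Moreover,
$$\ln\det(X+C)-\ln\det X=\ln\det(I+C^{1/2}X^{-1}C^{1/2})$$
is non-increasing in $X\succ0$, and $A'+P'\succeq\underline A+P$. Hence
$$\phi(A'+C,P')-\phi(A',P')\le\phi(\underline A+C,P)-\phi(\underline A,P)\le0,$$
where the last step uses the optimality of $A=\underline A+C$. Uniqueness of $A'$ forces $C=0$, that is, $A\preceq A'$. ■

**Proof of Lemma 5** For (a), note that $h_G$ decreases pointwise as $A$ increases. Also $h_G(x_G)\ge h_G(x^*)$ and $\mathbb Ee^{\langle G,x^*\rangle}=e^{\langle x^*,Px^*\rangle/2}$, which give the lower bound.

Parts (b) and (c) are immediate when $z=0$, so assume $z\ne0$. Strong concavity and the optimality of $x_G$ over $\mathcal X$ imply that, for all $x\in\mathcal X$,
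$$h_G(x)\le h_G(x_G)-\tfrac12\langle x-x_G,(A+P)(x-x_G)\rangle\le h_G(x_G)-\frac{\langle z,x-x_G\rangle^2}{2\sigma^2}.\tag{9}$$

For (b), assume $w>0$. Write the new perturbation as $G+\sqrt w\,\xi z$, with $\xi$ an independent standard normal variable. Put $u=\sqrt w\langle z,x\rangle$ and $u_0=\sqrt w\langle z,x_G\rangle$. The new objective is $h_G(x)+\xi u-u^2/2$. By (9), its maximum exceeds $h_G(x_G)$ by at most
$$\max_{u\in\mathbb R}\Big\{\frac{\xi^2}2-\frac{(u-\xi)^2}2-\frac{(u-u_0)^2}{2w\sigma^2}\Big\}=\frac{\xi^2}2-\frac{(\xi-u_0)^2}{2(1+w\sigma^2)}.$$
The exponential of the right side has expectation $\sqrt{1+w\sigma^2}$ over $\xi$, whatever the value of $u_0$. This proves the first claim. For the second, start from $W(0,A,0)=1$ and build $P$ from rank-one terms. By the matrix determinant lemma, the resulting factors multiply to $\sqrt{\det(I+A^{-1}P)}$.

For (c), let $\ell_G=1-y\operatorname{clip}(\langle z,x_G\rangle)\in[0,2]$. Then $f(x)\ge f(x_G)-|\langle z,x-x_G\rangle|$ and $f(x_G)\ge\ell_G$. By (9) and $\sigma\le1$,
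$$\max_{x\in\mathcal X}\{h_G(x)-f(x)/\tau\}\le h_G(x_G)-\frac{\ell_G}\tau+\frac1{2\tau^2}.$$
Under the reweighted distribution in (4), $\ell_G$ has mean $1-y\hat y$. Hoeffding's lemma bounds the mean of $e^{-\ell_G/\tau}$ under that distribution by $\exp(-(1-y\hat y)/\tau+1/(2\tau^2))$, which completes the proof. ■

## Appendix B. Proofs for Sparse Data

**Proof of the lower bound in Theorem 9** Assume $\Gamma>0$. Take an optimal assignment and group the positive loads between consecutive powers of two. Some group $I$, with loads in $[m,2m)$, satisfies
$$|I|\sqrt m\ge\frac{\Gamma}{\sqrt2\log_2(2T)}.\tag{10}$$
Keep $m$ of the examples assigned to each $i\in I$, and call the resulting set $U$.

We first balance the features by a standard matrix scaling potential. For $c\in\mathbb R^I$, write $c(t)=\sum_{i\in E_t\cap I}c_i$. Let $c$ minimize
$$\Psi(c)=\sum_{t\in U}\ln c(t)-\frac m2\sum_{i\in I}\ln c_i\qquad\text{over }[1,(2d)^4]^I.$$
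We have $\Psi(\mathbb 1)\le m|I|\ln(2d)$. Since $c(t)\ge c_i$ when $t$ is assigned to $i$, we also have $\Psi(c)\ge\frac m2\sum_i\ln c_i$. Thus at most half of the $c_i$ equal $(2d)^4$. Let $I'$ index the others. For $i\in I'$, optimality gives $\partial\Psi/\partial c_i\ge0$, that is,
$$\ell_i:=\sum_{t\in U:\,i\in E_t}\frac{c_i}{c(t)}\ge\frac m2 .$$

For $t\in U$, define
$$\beta_{ti}=\frac{c_i}{c(t)\sqrt{\ell_i}}\ \text{ if }i\in E_t\cap I',\qquad\beta_{ti}=0\ \text{ otherwise},\qquad v_{t,i}=\beta_{ti}z_{t,i}.$$
The numbers $\omega_t=\langle z_t,v_t\rangle=\sum_i\beta_{ti}$ do not depend on the signs. They satisfy $\omega_t\le\sqrt2$ and
$$\sum_{t\in U}\omega_t=\sum_{i\in I'}\sqrt{\ell_i}\ge\frac{|I|\sqrt m}{2\sqrt2}.$$
Also $\sum_{t\in U}\beta_{ti}^2\le1$ for each $i$, because $c_i\le c(t)$ whenever $\beta_{ti}\neq0$. So the block constraints in (1) hold.

The values $c(t)$ lie in $[1,(2d)^5/2]$ and fall into at most $5\log_2(2d)$ dyadic intervals. Let $U'$ be the examples in the interval with the largest total $\omega_t$. For $r,t\in U'$ we have $c(t)\ge c(r)/2$. Independence of the signs then gives, for each $r\in U'$,
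$$\mathbb E\sum_{t\in U'}\langle z_r,v_t\rangle^2\le\omega_r^2+\sum_{i\in E_r\cap I'}\sum_{t\in U'}\beta_{ti}^2\le2+\sum_{i\in E_r\cap I'}\frac{2c_i}{c(r)}\le4.$$
Let $S$ consist of those $r\in U'$ for which $\sum_{t\in U'}\langle z_r,v_t\rangle^2\le8$. By Markov's inequality, each $r\in U'$ belongs to $S$ with probability at least $1/2$. The family $(v_t/\sqrt8)_{t\in S}$ is admissible, so
$$\mathbb E\Lambda\ge\frac1{2\sqrt8}\sum_{t\in U'}\omega_t\ge\frac{|I|\sqrt m}{80\log_2(2d)}.$$
Combining this with (10) proves the claim. ■

**Proof of Corollary 10** By Theorem 9, applied conditionally on the supports, it suffices to show that $Q/5\le\mathbb E\Gamma\le Q$. For the loads of an optimal assignment, the numbers $\mathbb Em_i/T$ are feasible in (2). Jensen's inequality gives $\mathbb E\Gamma\le Q$.

For the other direction, let $q_i=\min\{p_i,\theta\}$ be the maximizer in (2). Since $\theta\ge1/d$, we have $Tq_i\ge1$. Mark each occurrence of feature $i$ independently with probability $q_i/(2p_i)$. Assign each example with exactly one marked feature to that feature, and assign the other examples arbitrarily. An example has $i$ as its only marked feature with probability at least $(q_i/2)(1-\sum_jq_j/2)\ge q_i/4$.

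The number $Y_i$ of such examples is binomial with mean $\mu\ge Tq_i/4\ge1/4$. By Hölder's inequality,
$$\mathbb E\sqrt{Y_i}\ge\frac{(\mathbb EY_i)^{3/2}}{(\mathbb EY_i^2)^{1/2}}\ge\frac{\mu^{3/2}}{\sqrt{\mu+\mu^2}}\ge\sqrt{\frac\mu5}\ge\frac{\sqrt{Tq_i}}5.$$
Summing over $i$ completes the proof. ■
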